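\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newcommand{\bias}{\mathit{bias}}
\newcommand{\risk}{\mathit{risk}}
\newcommand{\drift}{\mathit{drift}}
\newcommand{\calib}{\texttt{Calib}}
\newcommand{\ccalib}{\texttt{C-Calib}}
\newcommand{\snap}{\texttt{Snap}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\boxtheorem}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{Arithmetic Limits of Score Calibration\\ on a Batch of Record Pairs}
\author{Claude}
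\date{Autonomous unpublished manuscript}

\begin{abstract}
Moslemi and Milani reduce the bias of record matching scores by aligning the quantiles of protected groups. They prove $O_p(n^{-1/2})$ bounds on the population bias and on the risk, which is the mean distance to the ideal calibrated score. Their experiments calibrate a batch of $n$ pairs and measure bias on that same batch, where alignment guarantees bias $O_p(1/n)$. We determine how far this \emph{batch bias} can be reduced.

Suppose the pairs are i.i.d., the group probabilities are fixed and positive, the scores are absolutely continuous, and the risk must remain $O_p(n^{-1/2})$. For two groups, the optimal demographic parity bias on the batch has order $n^{-3/2}$. A simple rounding step attains this at all thresholds at once, and no method does better on any such distribution. For any fixed number $k\ge3$ of groups, we give the optimal order for every vector of group probabilities. It is $n^{-1-1/(2k-2)}$ for almost all vectors, but $1/n$ for rational ones.

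These rates follow from a characterization of the worst-case trade-off between bias and risk for every vector of group sizes, up to factors in both quantities that depend only on $k$. The trade-off is governed by integer combinations of the sizes that nearly cancel. For two groups and a target distribution with bounded density, we also prove a product inequality between bias and risk with the sharp constant $1/18$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Record matching decides which records describe the same entity. A matcher gives each candidate pair a score in $[0,1]$, and users later apply thresholds of their own choosing. Moslemi and Milani~\cite{MM} therefore measure the bias of a score by integrating the gap between the groups' positive rates over all thresholds. Their algorithm \calib{} reduces this demographic parity (DP) bias by moving each pair to the corresponding quantile of a Wasserstein barycenter. Their Theorem~1 bounds the population bias of the result, and its risk relative to the population barycenter score, by $O_p(n^{-1/2})$.

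A matching job often concerns one fixed collection of pairs, and the scored table is then the object that is released and audited. The main experiments of~\cite{MM} follow this protocol: the query pairs also serve as the calibration set. There is no sampling error in the bias of such a batch, yet some bias remains. On each of the four datasets in Table~5 of~\cite{MM}, two different matchers are left with the same reported residual. This suggests that the residual comes from the batch more than from the matcher.

The obvious explanation is granularity. One pair changes the positive rate of a group of size $n_g$ by $1/n_g$, and quantile alignment keeps every gap below $1/\min_g n_g$. One might expect this order to be the best possible. We show that it often is not, and that the true limit depends on the arithmetic of the group sizes.

\begin{example}\label{ex:intro}\em
Consider three batches of $20{,}000$ pairs whose scores have been aligned to the uniform distribution. We may adjust the scores further, and the risk is the mean absolute adjustment.
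\begin{itemize}
\item With group sizes $(6600,13400)$, the bias can be made zero at risk at most $0.005$ (Lemma~\ref{lem:snap}).
\item With sizes $(6599,13401)$, it can be brought below $3.8\cdot10^{-7}$ at risk at most $0.002$ (Theorem~\ref{th:sharp} with $q=100$, $a=33$).
\item With sizes $(6667,13333)$, it stays above $5.6\cdot10^{-6}$ even at risk $0.1$ (Lemma~\ref{lem:cert} with $T=1$).
\end{itemize}
The obstruction in the last batch is the identity $2\cdot6667-13333=1$. We will see that, up to constants, identities of this kind are the only obstructions.\boxtheorem
\end{example}

The paper makes four contributions.

\noindent\textbf{(1) The trade-off for all group sizes.} We express the smallest worst-case bias at a given risk through one arithmetic quantity of the $k$ group sizes, up to factors depending only on $k$ in both bias and risk (Theorem~\ref{th:frontier}). The upper bound is attained by \snap, a rounding step added to \calib, and holds at every threshold. The lower bound holds for the integrated bias of any assignment of scores.

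\noindent\textbf{(2) A sharp product inequality.} For two groups and a uniform target, the product of bias and risk, each increased by an explicit rounding term, is at least $1/(18n_1n_2)$. The constant cannot be improved (Theorem~\ref{th:sharp}).

\noindent\textbf{(3) Optimal rates for random batches.} For i.i.d.\ pairs with fixed positive group probabilities and absolutely continuous scores, we find the optimal order of the batch bias at risk $O_p(n^{-1/2})$ (Theorem~\ref{th:random}). It is $n^{-3/2}$ for two groups. In general, the order $1/n$ can be beaten exactly when the group probabilities satisfy at most one independent integer relation (Corollary~\ref{cor:rates}).

\noindent\textbf{(4) Label-dependent criteria.} In the same model, with absolutely continuous scores for each group and label, the two-group lower bound $n^{-3/2}$ extends to equal opportunity (EO) and equalized odds (EOD). It is attained when the labels of the batch are recovered exactly (Corollary~\ref{cor:eod}).

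All results concern the bias realized on the calibrated batch. We do not claim an improvement for fresh pairs.

Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem. Section~\ref{sec:fixed} treats fixed group sizes, Section~\ref{sec:random} random batches, and Section~\ref{sec:cond} label-dependent criteria. Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bias and Risk on a Batch}

A batch $D$ consists of $n$ record pairs, divided into $k\ge2$ nonempty groups of sizes $\bn=(n_1,\dots,n_k)$. Let $n_{\min}=\min_g n_g$. The setting of~\cite{MM} has $k=2$. Distinguishing pairs with two, one and no minority records gives $k=3$.

A \emph{score} is any map $t:D\to[0,1]$. Let $F^t_g(\theta)$ be the fraction of group $g$ with score at most $\theta$. Let $F^t=\sum_g(n_g/n)F^t_g$ be the pooled distribution function (CDF), and let $\Delta^t=\max_gF^t_g-\min_gF^t_g$. Define
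\[
\bias(t)=\int_0^1\Delta^t(\theta)\,d\theta,\qquad
\bias_\infty(t)=\sup_\theta\Delta^t(\theta),
\]
\[
\risk(t,t')=\frac1n\sum_{p\in D}|t(p)-t'(p)|.
\]
For $k=2$, $\bias$ and $\risk$ are the DP score bias and the risk of~\cite{MM}, evaluated on $D$. Clearly $\bias\le\bias_\infty$.

We use the standard description of the Wasserstein-1 distance on the line. The $L^1$ distance between two CDFs equals the $L^1$ distance between their quantile functions. It is at most the mean displacement under any coupling, with equality for the monotone coupling. For a CDF $G$ on $[0,1]$, put $\drift_G(t)=\int_0^1|F^t-G|$. Then
\begin{equation}\label{eq:drift}
\drift_G(t)\le\risk(t,t')+\drift_G(t').
\end{equation}

\subsection{Quantile Alignment}

Let $p_{g,1},\dots,p_{g,n_g}$ be the pairs of group $g$ in increasing order of the matcher's score $s$, with ties broken arbitrarily. Let $G$ be a target CDF on $[0,1]$ with quantile function $Q$, so that $Q(u)\le\theta$ if and only if $u\le G(\theta)$, for $u\in(0,1]$. The \emph{aligned score} is
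\[
s_Q(p_{g,i})=Q(i/n_g).
\]
Apart from jitter and indexing conventions, \calib{} applied to its own calibration set returns $s_{\hat Q}$ with $\hat Q=\sum_g(n_g/n)\hat Q_g$. Here $\hat Q_g$ is the empirical quantile function of $s$ in group $g$.

Since $F_g^{s_Q}=\lfloor n_gG\rfloor/n_g$, we have
\begin{equation}\label{eq:aligned}
\bias_\infty(s_Q)\le1/n_{\min},\qquad\drift_G(s_Q)\le k/n.
\end{equation}

\subsection{Lattices}

We write $|v|$ for the Euclidean norm. The dual $\Lambda^*$ of a full-rank lattice $\Lambda$ consists of the vectors whose inner products with all points of $\Lambda$ are integers. An integer vector is \emph{primitive} if its entries have greatest common divisor $1$. For a norm $N$ on $\R^k$, the successive minimum $\lambda_i$ is the least $X$ such that $\{N\le X\}$ contains $i$ linearly independent integer vectors. We use three published results.
\begin{itemize}
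\item \emph{Transference}~\cite{Ban}. If $\Lambda$ has full rank in a $d$-dimensional Euclidean space and every nonzero vector of $\Lambda^*$ has length at least $b$, then every point of the space is within $d/b$ of $\Lambda$.
\item \emph{Minkowski's second theorem}~\cite{Cas}. We have $2^k/k!\le\lambda_1\cdots\lambda_k\operatorname{vol}\{N\le1\}\le2^k$.
\item \emph{Counting}~\cite{Henk}. At most $2^{k-1}\prod_i(1+2X/\lambda_i)$ integer vectors satisfy $N(v)\le X$.
\end{itemize}

\section{Problem Definition}\label{sec:problem}

We ask how much bias must remain when the aligned scores may be moved by $r$ on average.

\begin{definition}[Bias frontier]\em
For group sizes $\bn$ and a risk budget $r$, let
\[
B(\bn,r)=\sup_Q\ \inf\{\bias(t):\risk(t,s_Q)\le r\},
\]
where $Q$ ranges over quantile functions of distributions on $[0,1]$. Define $B_\infty(\bn,r)$ in the same way with $\bias_\infty$.
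\end{definition}

The infimum is over all scores. A lower bound therefore also covers every realized output of a randomized method.

\begin{definition}[Cancellation weight]\em
For $T>0$, let
\[
L(T)=\min\Big\{\sum_g|v_g|\,n_g\ :\ v\in\Z^k,\ 0<|v\cdot\bn|\le T\Big\}.
\]
If no such $v$ exists, we set $L(T)=\infty$ and $1/L(T)=0$.
\end{definition}

For two groups, $L(T)$ is small when a small multiple of $n_1$ comes within $T$ of a multiple of $n_2$ without being equal to it. Exact cancellations are excluded because they do no harm. For instance, groups of equal size can be aligned perfectly. Note that $L(T)\ge n_{\min}$, with equality when $T\ge n_{\min}$.

\section{Score Calibration Below the Rounding Error}\label{sec:fixed}

We describe the algorithm first and then show that its trade-off between bias and risk is optimal up to constants.

\subsection{\snap{} Algorithm}

Call the numbers $i/n_g$, for $0\le i\le n_g$ and $1\le g\le k$, the \emph{levels}. A threshold placed at level $c$ has the fraction $\lfloor cn_g\rfloor/n_g$ of group $g$ at or below it. The gap between groups at that threshold is the \emph{defect}
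\[
e(c)=\max_g\big(c-\lfloor cn_g\rfloor/n_g\big).
\]
Some levels have a much smaller defect than others. Algorithm~\ref{alg:snap} merges neighboring scores so that a threshold can split the batch only at such levels.

\begin{algorithm}[ht]
\caption{$\snap(D,Q,\delta)$}\label{alg:snap}
\KwInput{A batch $D$ sorted within groups; a quantile function $Q$; a tolerance $\delta\ge0$}
\KwOutput{A score $t_\delta$ on $D$}
$\mathcal A_\delta\leftarrow\{c: c\text{ is a level and }e(c)\le\delta\}$\;
\ForEach{$p_{g,i}\in D$}{
$c\leftarrow\min\{c'\in\mathcal A_\delta:c'\ge i/n_g\}$\;
$t_\delta(p_{g,i})\leftarrow Q(c)$\;}
\Return{$t_\delta$}\;
\end{algorithm}

The set $\mathcal A_\delta$ always contains $0$ and $1$. The algorithm creates ties, but it never reverses the order that $s_Q$ gives to two pairs. As $\delta$ grows, $t_\delta$ decreases pointwise to $s_Q$, so $\risk(t_\delta,s_Q)$ is nonincreasing. Binary search over the defects therefore finds the least $\delta$ that meets a given risk budget. Given the values of $Q$ at the levels, this takes $O(kn+n\log n)$ arithmetic operations, and $L$ is never computed.

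\begin{example}\em
Take $\bn=(5,8)$ and $Q(u)=u$. In units of $1/40$, the levels and their defects are
\[
\begin{array}{c|ccccccccccccc}
c&0&5&8&10&15&16&20&24&25&30&32&35&40\\\hline
e(c)&0&5&3&2&7&1&4&4&1&6&2&3&0
\end{array}
\]
The largest gap of the aligned score is $7/40=17.5\%$. With $\delta=2/40$, \snap{} keeps the levels $0,10,16,25,32,40$. The small group receives the scores $10,16,25,32,40$, and the large group receives $10,10,16,25,25,32,40,40$. The largest gap falls to $5\%$, at risk $2/65\approx0.03$.\boxtheorem
\end{example}

\begin{lemma}\label{lem:snap}
We have $\bias_\infty(t_\delta)\le\delta$. If consecutive elements of $\mathcal A_\delta$ are at most $h$ apart, then $\risk(t_\delta,s_Q)\le h+\delta$.
\end{lemma}

\begin{proof}
Fix $\theta$, and let $c$ be the largest element of $\mathcal A_\delta$ with $c\le G(\theta)$. Then $t_\delta(p_{g,i})\le\theta$ if and only if $i/n_g\le c$. Hence $F_g^{t_\delta}(\theta)=\lfloor cn_g\rfloor/n_g\in[c-\delta,c]$ for every $g$, which proves the first claim. Since $t_\delta\ge s_Q$, the risk equals $\int_0^1(F^{s_Q}-F^{t_\delta})$. The integrand is at most $G(\theta)-c+\delta\le h+\delta$.
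\end{proof}

\subsection{Theoretical Analysis of \snap}

\begin{theorem}\label{th:frontier}
For all group sizes $\bn$ and all $r\ge k/n$,
\[
\frac{1}{8\,L\big(1/(16r)\big)}\ \le\ B(\bn,r)\ \le\ B_\infty(\bn,r)\ \le\ \frac{3k^2}{L(11k^2/r)}.
\]
\snap{} meets the upper bound for every target. The lower bound already holds for the uniform target.
\end{theorem}

The proof uses three lemmas. The first turns a near-cancellation into a lower bound.

\begin{lemma}\label{lem:cert}
For every absolutely continuous CDF $G$ on $[0,1]$ there is $c_G>0$ such that, for every batch, every score $t$, and every $T$ with $L(T)<\infty$,
\[
T\cdot\drift_G(t)+L(T)\cdot\bias(t)\ge c_G.
\]
For the uniform distribution one can take $c_G=1/4$.
\end{lemma}

\begin{proof}
Let $v$ attain $L(T)$ and put $\sigma=v\cdot\bn$. For each $\theta$, the number $\sum_gv_gn_gF^t_g(\theta)$ is an integer. Moreover,
\[
\sigma G-\sum_gv_gn_gF_g^t=\sigma(G-F^t)+\sum_gv_gn_g(F^t-F^t_g),
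\]
and $|F^t-F_g^t|\le\Delta^t$. Therefore
\[
\operatorname{dist}(\sigma G(\theta),\Z)\le T\,|G(\theta)-F^t(\theta)|+L(T)\,\Delta^t(\theta).
\]
It remains to bound the integral of the left side from below. Let $f$ be the density of $G$ and let $\Theta\sim G$. Choose $M$ such that $\mu=\Pr(f(\Theta)\le M)>0$. Since $G(\Theta)$ is uniform and $\sigma$ is a nonzero integer, $W=\operatorname{dist}(\sigma G(\Theta),\Z)$ is uniform on $[0,1/2]$. The integral is thus at least
\[
\frac1M\,\E\big[W\,1_{f(\Theta)\le M}\big]\ge\frac1M\int_0^{\mu/2}(\mu-2x)\,dx=\frac{\mu^2}{4M}=:c_G.
\]
For the uniform distribution, take $M=\mu=1$.
\end{proof}

For the converse we need a form of transference that ignores exact cancellations. It is a variant of known inhomogeneous transference bounds~\cite{Has,Ban}, and we include the short proof.

\begin{lemma}\label{lem:transfer}
Let $\Lambda$ be a full-rank lattice in a $k$-dimensional Euclidean space, and let $x$ be a point of that space. Suppose that every $w\in\Lambda^*$ with $\langle w,x\rangle\ne0$ has length at least $a>0$. Then $x$ is within $k^{3/2}/a$ of $\Lambda$.
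\end{lemma}

\begin{proof}
Put $b=a/\sqrt k$. For as long as possible, choose $w_1,w_2,\ldots\in\Lambda^*$ such that the component $w_i'$ of $w_i$ orthogonal to the earlier vectors satisfies $0<|w_i'|<b$. By subtracting integer multiples of $w_{i-1},\dots,w_1$ in turn, we may assume that
\[
|w_i|^2\le|w_i'|^2+\tfrac14\sum_{j<i}|w_j'|^2<kb^2=a^2.
\]
So $x$ lies in the orthogonal complement $V$ of the chosen vectors. If $V=\{0\}$, we are done. Otherwise, the projection of $\Lambda^*$ onto $V$ is a full-rank lattice in $V$, because $V^\perp$ is spanned by vectors of $\Lambda^*$. Its dual is $\Lambda\cap V$. Since the process has stopped, the projected lattice has no nonzero vector shorter than $b$. By transference, $x$ is within $k/b$ of $\Lambda\cap V$.
\end{proof}

\begin{lemma}\label{lem:dense}
If $\delta\ge3k^2/L(T)$, then $\risk(t_\delta,s_Q)\le11k^2/T$ for every $Q$.
\end{lemma}

\begin{proof}
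Write $L=L(T)$. By monotonicity, it suffices to take $\delta=3k^2/L$. If $T>n_{\min}$, then $\delta>1/n_{\min}$, so every level is kept and the risk is zero. If $L=\infty$, then $d=\gcd(n_1,\dots,n_k)>T$. The multiples of $1/d$ in $[0,1]$ have defect zero, so the risk is at most $1/d$ by Lemma~\ref{lem:snap}. We may now assume $T\le n_{\min}\le L<\infty$.

Let $\Lambda=\prod_gn_g^{-1}\Z$, so that $\Lambda^*=\prod_gn_g\Z$. Write $z=\bar z\one+z^\perp$, where $\bar z$ is the mean of the coordinates of $z$, and write $\sigma(w)=\sum_gw_g$. The following two Euclidean norms are dual to each other:
\[
\|z\|^2=T^2\bar z^2+L^2|z^\perp|^2,\qquad
\|w\|_*^2=\frac{\sigma(w)^2}{T^2}+\frac{|w^\perp|^2}{L^2}.
\]
Let $w\in\Lambda^*$ have $\sigma(w)\ne0$. If $|\sigma(w)|>T$, then $\|w\|_*>1$. Otherwise, the definition of $L$ gives $L\le\sum_g|w_g|\le|\sigma(w)|+\sqrt k\,|w^\perp|$. Since $T\le L$, it follows that
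\[
1\le\frac{|\sigma(w)|}{T}+\sqrt k\,\frac{|w^\perp|}{L}\le\sqrt{k+1}\,\|w\|_*.
\]
So Lemma~\ref{lem:transfer} applies to $x=u\one$, for any $u\in[0,1]$, with $a=1/\sqrt{k+1}$. It gives $z\in\Lambda$ with $\|z-u\one\|\le2k^2$. Hence
\[
\max_gz_g-\min_gz_g\le\sqrt2\,|z^\perp|\le\frac{3k^2}{L}=\delta,\qquad
|z_g-u|\le\frac{2k^2}{T}+\frac{2k^2}{L}\le\frac{4k^2}{T}.
\]
Clipping each coordinate to $[0,1]$ keeps $z$ in $\Lambda$ and increases neither its range nor any $|z_g-u|$. Then $c=\max_gz_g$ is a level, and $\lfloor cn_g\rfloor/n_g\ge z_g\ge c-\delta$ for all $g$. Thus $c\in\mathcal A_\delta$ and $|c-u|\le4k^2/T$.

Since $u$ was arbitrary, consecutive elements of $\mathcal A_\delta$ are at most $8k^2/T$ apart. Lemma~\ref{lem:snap} bounds the risk by $8k^2/T+3k^2/L\le11k^2/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:frontier}]
\emph{Upper bound:} Apply Lemmas~\ref{lem:snap} and~\ref{lem:dense} with $T=11k^2/r$ and $\delta=3k^2/L(T)$.

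\noindent\emph{Lower bound:} Let $G$ be uniform and let $\risk(t,s_Q)\le r$. By~\eqref{eq:drift} and~\eqref{eq:aligned}, $\drift_G(t)\le2r$. Take $T=1/(16r)$. If $L(T)=\infty$, there is nothing to prove. Otherwise, Lemma~\ref{lem:cert} gives $L(T)\cdot\bias(t)\ge1/4-1/8$.
\end{proof}

\subsection{A Sharp Inequality for Two Groups}

Theorem~\ref{th:frontier} shows that some group sizes are more favorable than others. The next result limits how favorable two sizes can be. Its proof adapts the ball-comparison argument of vector quantization~\cite{Gersho}.

\begin{theorem}\label{th:sharp}
Let $k=2$ and $\ell=\operatorname{lcm}(n_1,n_2)$, and let the target $G$ have density at most $M$. Every score $t$ satisfies
\begin{equation}\label{eq:sharp}
\Big(\bias(t)+\frac1{4M\ell}\Big)\Big(\risk(t,s_Q)+\frac2n\Big)\ge\frac1{18M^2n_1n_2}.
\end{equation}
Conversely, let $G$ be uniform, let $1\le a<q$ be coprime, and let $n_1=2aq-1$ and $n_2=2q^2-n_1$. Then $\ell=n_1n_2$, and some score $t$ has
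\[
\bias(t)=\frac{q^2-1}{3q\,n_1n_2},\qquad\risk(t,s_Q)\le\frac1{6q}+\frac2{q^2}.
\]
As $q\to\infty$, the ratio of the two sides of~\eqref{eq:sharp}, with $M=1$, therefore tends to $1$.
\end{theorem}

\begin{proof}
\emph{Lower bound:} Let $d=\gcd(n_1,n_2)$, and consider the integer $y(\theta)=\ell\,(F^t_1(\theta)-F^t_2(\theta))$. Between two thresholds with the same value of $y$, the functions $F^t_1$ and $F^t_2$ change by the same amount. That amount lies in $n_1^{-1}\Z\cap n_2^{-1}\Z=d^{-1}\Z$. So for each integer $j$ there is a real $x_j$ such that $y(\theta)=j$ implies $F^t(\theta)\in x_j+d^{-1}\Z$.

Let $\Theta\sim G$, and let $V$ be independent of $\Theta$ and uniform on $[-1/2,1/2]$. Put
\[
\xi=G(\Theta)-F^t(\Theta),\qquad\zeta=y(\Theta)+V.
\]
Since $G(\Theta)$ is uniform, every interval $I$ of length $|I|$ satisfies
\[
\Pr(y(\Theta)=j,\ \xi\in I)\le\Pr\big(G(\Theta)\in x_j+I+d^{-1}\Z\big)\le d\,|I|.
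\]
Hence $(\xi,\zeta)$ has density at most $d$ in the plane. For $\tau>0$, the region $\tau|\xi|+|\zeta|/\tau\le x$ has area $2x^2$. Therefore
\[
\tau\,\E|\xi|+\frac{\E|\zeta|}{\tau}\ge\int_0^{1/\sqrt{2d}}(1-2dx^2)\,dx=\frac{2}{3\sqrt{2d}}.
\]
Minimizing over $\tau$ gives $\E|\xi|\cdot\E|\zeta|\ge1/(18d)$. On the other hand,
\[
\E|\xi|\le M\,\drift_G(t)\le M\big(\risk(t,s_Q)+2/n\big),\qquad
\E|\zeta|\le M\ell\,\bias(t)+\tfrac14.
\]
Since $d\ell=n_1n_2$, this proves~\eqref{eq:sharp}.

\noindent\emph{Construction:} The number $n_1$ is coprime to $n=2q^2$, and hence to $n_2$. Map a vector of counts $(i,j)\in\Z^2$ to
\[
(m,y)=(i+j,\ in_2-jn_1).
\]
The image $\Gamma$ is a lattice of determinant $n$. It contains $(n,0)$, and each integer $y$ occurs in it with exactly one value of $m$ modulo $n$. Also
\[
y-m=2q\,\big(i(q-a)-ja\big).
\]
A point of $\Gamma$ with $|m|+|y|<2q$ must therefore have $i(q-a)=ja$. Then $(i,j)$ is an integer multiple of $(a,q-a)$, so $(m,y)$ is an integer multiple of $(q,q)$ and must be zero. Thus the closed $\ell_1$ balls of radius $q$ around the points of $\Gamma$ have disjoint interiors. Each has area $2q^2=n$, so they tile the plane.

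The ball around $(m,y)$ with $|y|<q$ meets the horizontal axis in a chord with center $m$ and half-length $q-|y|$. These chords tile the axis. For $\theta\in[0,1]$, let $(i(\theta),j(\theta))$ be the counts of the lattice point whose chord contains $n\theta$. At a shared endpoint, use the chord on the right. The counts are $(0,0)$ at $\theta=0$ and $(n_1,n_2)$ at $\theta=1$.

Both counts are nondecreasing in $\theta$. Indeed, $i=(mn_1+y)/n$ and $j=(mn_2-y)/n$. From one chord to the next, $m$ increases and $y$ changes by less than $2q\le n$. So the changes in $i$ and $j$ are integers greater than $-1$. Consequently there is a score $t$, nondecreasing within each group, with $F^t_1=i/n_1$ and $F^t_2=j/n_2$. For this score, $F^t=m/n$ and $\Delta^t=|y|/(n_1n_2)$. Summing over the chords in one period gives
\[
\bias(t)=\sum_{|y|<q}\frac{2(q-|y|)}{n}\cdot\frac{|y|}{n_1n_2}=\frac{q^2-1}{3q\,n_1n_2},
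\]
\[
\drift_G(t)=\sum_{|y|<q}\frac{(q-|y|)^2}{n^2}=\frac1{6q}+\frac1{12q^3}.
\]
Both $t$ and $s_Q$ are nondecreasing within groups, so
\[
\risk(t,s_Q)=\sum_g\frac{n_g}n\int_0^1|F^t_g-F_g^{s_Q}|\le\bias(t)+\drift_G(t)+\frac2n.
\]
Finally, $n_1n_2\ge q^3$, so the right side is at most $1/(6q)+2/q^2$.
\end{proof}

\section{Score Calibration on Random Batches}\label{sec:random}

We now turn to the sampling model of~\cite{MM}. Their requirement of a common support is not needed.
\begin{itemize}
\item \emph{Assumption 1}: The $n$ pairs are i.i.d.\ from a fixed distribution, under which group $g$ has probability $\alpha_g>0$.
\item \emph{Assumption 2}: In each group $g$, the score $s$ has an absolutely continuous CDF $G_g$ on $[0,1]$, with quantile function $Q_g$.
\end{itemize}
We ignore the event that some group is empty, whose probability tends to zero. We write $X_n=\Omega_p(a_n)$ if for every $\varepsilon>0$ there is $c>0$ with $\limsup_n\Pr(X_n<ca_n)\le\varepsilon$. Constants denoted by $C$ depend only on $\alpha=(\alpha_1,\dots,\alpha_k)$ and may change from line to line.

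For a probability vector $\omega$, put $\tilde Q=\sum_g\omega_gQ_g$. The \emph{population barycenter score} is
\[
s^*(p)=\tilde Q\big(G_g(s(p))\big)\qquad\text{for $p$ in group $g$}.
\]
The choice in~\cite{MM} is $\omega=\alpha$. In every group, $s^*$ has the law of $\tilde Q(U)$ with $U$ uniform. This law is absolutely continuous. To see this, take $g$ with $\omega_g>0$. Increments of $Q_g$ are at most $1/\omega_g$ times those of $\tilde Q$, so $Q_g=\varphi\circ\tilde Q$ for a Lipschitz function $\varphi$. If $S$ is a null set, so is $\varphi(S)$, and $\Pr(\tilde Q(U)\in S)\le\Pr(Q_g(U)\in\varphi(S))=0$.

\subsection{The Optimal Rate}

Let $1\le\lambda_1\le\dots\le\lambda_k$ be the successive minima of the norm
\[
N(v)=\max\{|v|,\ \sqrt n\,|v\cdot\alpha|\},
\]
and define
\[
H_n=\min_{2\le j\le k}(\lambda_1\cdots\lambda_j)^{1/(j-1)}.
\]
This is the factor by which the rounding error $1/n$ can be beaten. The unit ball of $N$ has volume of order $n^{-1/2}$, so Minkowski's second theorem gives
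\begin{equation}\label{eq:mink}
\lambda_1\cdots\lambda_k\asymp\sqrt n,\qquad1\le H_n\le Cn^{1/(2k-2)}.
\end{equation}

\snap{} can be tuned without knowing $\alpha$. Let $\hat H$ be defined like $H_n$, with $\bn/n$ in place of $\alpha$. For $k=2$ one can simply use $\hat H=\sqrt n$. Let $\hat Q=\sum_g\hat\omega_g\hat Q_g$, where $\hat\omega$ is a probability vector with $\hat\omega-\omega=O_p(n^{-1/2})$. For $\omega=\alpha$, take $\hat\omega=\bn/n$. \emph{Tuned} \snap{} uses the target $\hat Q$ and tries $\delta=K/(n\hat H)$ for $K=1,2,4,\dots$. It stops at the first $K$ with $\risk(t_\delta,s_{\hat Q})\le K/\sqrt n$.

\begin{theorem}\label{th:random}
Under Assumptions 1--2, the following hold.
\begin{enumerate}
\item[(a)] The output $t$ of tuned \snap{} satisfies
\[
\risk(t,s^*)=O_p(n^{-1/2}),\qquad\bias_\infty(t)=O_p\big(1/(nH_n)\big).
\]
\item[(b)] If the output $t$ of any method satisfies $\risk(t,s^*)=O_p(n^{-1/2})$, then
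\[
\bias(t)=\Omega_p\big(1/(nH_n)\big).
\]
The method may be randomized and may know the distribution. The same holds with $s^*$ replaced by any fixed $[0,1]$-valued score function whose law is absolutely continuous.
\end{enumerate}
\end{theorem}

The main step is to find the order of $L$ for multinomial group sizes.

\begin{lemma}\label{lem:L}
Under Assumption 1:
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $\eta>0$ with $\limsup_n\Pr\big(L(\eta\sqrt n)<\eta nH_n\big)\le\varepsilon$.
\item[(b)] For every $\eta>0$, we have $L(\eta\sqrt n)=O_p(nH_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=H_n$, $\alpha_{\min}=\min_g\alpha_g$ and $Z=(\bn-n\alpha)/\sqrt n$. Fix $R\ge1$, and let $\mathcal E$ be the event $|Z|\le R$. Since $\E|Z|^2\le1$, we have $\Pr(\mathcal E)\ge1-R^{-2}$. Take $n$ so large that $\mathcal E$ implies $n_g\ge n\alpha_{\min}/2$ for all $g$.

\emph{One vector:} For $v\in\Z^k\setminus\{0\}$ and $0\le T<n$, we claim that
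\begin{equation}\label{eq:anti}
\Pr\big(\mathcal E,\ |v\cdot\bn|\le T\big)\le\frac C{\sqrt n}\Big(\frac T{|v|}+1\Big).
\end{equation}
If the entries of $v$ are all positive or all negative, then $|v\cdot\bn|\ge n$ and the event is empty. Otherwise, there are $g,h$ with $v_g-v_h\ge|v|/\sqrt k$. Condition on the sizes of the other groups. This fixes $m=n_g+n_h$, and only values $m\ge n\alpha_{\min}$ are compatible with $\mathcal E$. Now $n_g$ is binomial with parameters $m$ and $\alpha_g/(\alpha_g+\alpha_h)$, so each of its values has probability at most $C/\sqrt n$. At most $2\sqrt k\,T/|v|+1$ of these values give $|v\cdot\bn|\le T$. This proves~\eqref{eq:anti}.

\emph{Number of vectors:} Let $P(X)$ be the number of primitive $v$ with $N(v)\le X$. If $X<\lambda_2$, these vectors are collinear and $P(X)\le2$. Otherwise, let $j\ge2$ be the largest index with $\lambda_j\le X$. The counting bound gives $P(X)\le CX^j/(\lambda_1\cdots\lambda_j)\le CX^j/H^{j-1}$. In all cases,
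\begin{equation}\label{eq:count}
P(X)\le2+CX\max\{X/H,\ (X/H)^{k-1}\}.
\end{equation}
Summing over the shells $X/2<N(v)\le X$, for $X=H,H/2,H/4,\ldots$ with $X\ge1$, gives
\begin{equation}\label{eq:harm}
\sum_{\substack{v\text{ primitive}\\N(v)\le H}}\frac1{N(v)}\le\sum_X\frac2X\Big(2+\frac{CX^2}H\Big)\le C.
\end{equation}

\emph{Part (a):} Take $\eta\le1$ so small that $\kappa=2\eta(R+1)/\alpha_{\min}\le1$. Suppose that $\mathcal E$ holds and $L(\eta\sqrt n)<\eta nH$. A vector $v$ attaining $L(\eta\sqrt n)$ is primitive, and it satisfies
\[
|v|\le2\eta H/\alpha_{\min},\qquad\sqrt n\,|v\cdot\alpha|\le\eta+R|v|\le(R+1)|v|.
\]
Thus $N(v)\le(R+1)|v|\le\kappa H$. Take a union bound over the primitive vectors satisfying these last two inequalities, and use~\eqref{eq:anti} with $T=\eta\sqrt n$. By~\eqref{eq:count} and~\eqref{eq:harm},
\[
\Pr\big(L(\eta\sqrt n)<\eta nH\big)\le R^{-2}+C(R+1)\eta+\frac{C(1+\kappa^2H)}{\sqrt n}.
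\]
By~\eqref{eq:mink}, $H\le C\sqrt n$. Choosing first $R$ large and then $\eta$ small proves (a).

\emph{Part (b):} Let $j$ attain the minimum that defines $H$. Choose linearly independent integer vectors $u_1,\dots,u_j$ with $N(u_i)=\lambda_i$. Put $J=1+2k(R+1)/\eta$ and $X=JH$. The vectors $\sum_ia_iu_i$ with integers $0\le a_i\le X/\lambda_i$ are distinct, and their number is at least
\[
X^j/(\lambda_1\cdots\lambda_j)=J^{j-1}X\ge JX.
\]
On $\mathcal E$ we have $|v\cdot\bn|\le(R+1)\sqrt n\,N(v)$ for every $v$. So the inner products of these vectors with $\bn$ lie in an interval of length $2k(R+1)X\sqrt n=(J-1)X\eta\sqrt n$. Since $JX-1\ge(J-1)X$, two of the inner products differ by at most $\eta\sqrt n$. Subtracting gives $v\ne0$ with
\[
N(v)\le kJH,\qquad|v\cdot\bn|\le\eta\sqrt n.
\]
If $v\cdot\bn\ne0$, then $L(\eta\sqrt n)\le n|v|\le kJnH$.

It remains to show that the following event has probability tending to zero: $\mathcal E$ holds, and some nonzero $v$ with $N(v)\le kJH$ has $v\cdot\bn=0$. We may restrict to primitive $v$. If $k\ge3$, then~\eqref{eq:anti} with $T=0$ and~\eqref{eq:count} bound the probability by $O(H/\sqrt n)$, which is $O(n^{-1/4})$ by~\eqref{eq:mink}.

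If $k=2$, then $v=\pm(n_2,-n_1)/d$ with $d=\gcd(n_1,n)$. Since $|v|=O(\sqrt n)$, this forces $d\ge c\sqrt n$ for a constant $c>0$. For each divisor $d\ge c\sqrt n$ of $n$, at most $2R/c+1$ multiples of $d$ are possible values of $n_1$ on $\mathcal E$. Each has probability at most $C/\sqrt n$. As $n$ has $n^{o(1)}$ divisors, the probability again tends to zero.

Hence $\limsup_n\Pr(L(\eta\sqrt n)>kJnH)\le R^{-2}$. Since $R$ was arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
The empirical CDF of $m$ i.i.d.\ points in $[0,1]$ has pointwise variance at most $1/(4m)$. Its expected $L^1$ distance from the true CDF is therefore at most $1/(2\sqrt m)$. Let $G$ be the CDF of $s^*$.

\emph{Upper bound:} The scores $s^*$, $s_{\tilde Q}$ and $s_{\hat Q}$ are all nondecreasing within groups. Using the monotone coupling in each group, we get
\[
\risk(s_{\tilde Q},s^*)\le\sum_g\int_0^1|F_g^{s^*}-G|+\frac kn,\qquad
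\risk(s_{\hat Q},s_{\tilde Q})\le\int_0^1|\hat Q-\tilde Q|+\frac kn.
\]
Also, $\int|\hat Q-\tilde Q|\le\sum_g\int|F^s_g-G_g|+\sum_g|\hat\omega_g-\omega_g|$. Conditioning on the group sizes shows that $\risk(s_{\hat Q},s^*)=O_p(n^{-1/2})$, as in~\cite{MM}.

With $Z$ as in Lemma~\ref{lem:L}, the norms that define $H_n$ and $\hat H$ differ by a factor of at most $1+|Z|$. So $H_n$ and $\hat H$ differ by a factor of at most $(1+|Z|)^2=O_p(1)$. Suppose that $L(\eta\sqrt n)\ge\eta nH_n$. Then every $K\ge11k^2(1+|Z|)^2/\eta$ gives
\[
\delta=\frac K{n\hat H}\ge\frac{3k^2}{L(\eta\sqrt n)}.
\]
Lemma~\ref{lem:dense} then yields $\risk(t_\delta,s_{\hat Q})\le11k^2/(\eta\sqrt n)\le K/\sqrt n$. By Lemma~\ref{lem:L}(a), the procedure therefore stops at some $K=O_p(1)$. The stopping rule gives the risk bound, and Lemma~\ref{lem:snap} gives the bias bound.

\emph{Lower bound:} By~\eqref{eq:drift}, $\drift_G(t)\le\risk(t,s^*)+\drift_G(s^*)=O_p(n^{-1/2})$. Given $\varepsilon>0$, choose $\eta$ so that $\eta\sqrt n\,\drift_G(t)\le c_G/2$ with probability at least $1-\varepsilon$ for all large $n$. On this event, Lemma~\ref{lem:cert} gives $\bias(t)\ge c_G/(2L(\eta\sqrt n))$. Lemma~\ref{lem:L}(b) completes the proof. The only property of $s^*$ used here is that its law $G$ is absolutely continuous.
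\end{proof}

\subsection{Explicit Rates}

\begin{corollary}\label{cor:rates}
Under Assumptions 1--2, the optimal order of the batch bias at risk $O_p(n^{-1/2})$, in the sense of Theorem~\ref{th:random}, is as follows.
\begin{enumerate}
\item[(a)] For $k=2$, it is $n^{-3/2}$ for every $\alpha$.
\item[(b)] For $k\ge3$, it is never smaller than $n^{-1-1/(2k-2)}$, and it equals this for Lebesgue-almost every $\alpha$.
\item[(c)] It is $1/n$ if two linearly independent integer vectors are orthogonal to $\alpha$, and it is $o(1/n)$ otherwise. In particular, it is $1/n$ when $k\ge3$ and $\alpha$ is rational.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) and the first claim of (b) follow from~\eqref{eq:mink}.

For the second claim of (b), put $\beta=1/(k-2)$. For a nonzero integer vector $v$ and $x<1$, the probability vectors $\alpha$ with $|v\cdot\alpha|\le x$ have measure $O(x/|v|)$. The series $\sum_v|v|^{-k-\beta}$ converges. By the Borel--Cantelli lemma, almost every $\alpha$ thus has a constant $c>0$ with $|v\cdot\alpha|\ge c|v|^{-(k-1+\beta)}$ for all $v\ne0$. For such $\alpha$, we have $\lambda_1^{k+\beta}\ge c\sqrt n$. Since $k+\beta=(k-1)^2/(k-2)$, every $2\le j<k$ satisfies
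\[
(\lambda_1\cdots\lambda_j)^{1/(j-1)}\ge\lambda_1^{(k-1)/(k-2)}\ge(c\sqrt n)^{1/(k-1)}.
\]
The term $j=k$ has order $n^{1/(2k-2)}$ by~\eqref{eq:mink}. Hence $H_n\asymp n^{1/(2k-2)}$.

For (c), two independent integer vectors orthogonal to $\alpha$ keep $\lambda_1$ and $\lambda_2$ bounded, and $H_n\le\lambda_1\lambda_2$. Suppose instead that no two such vectors exist. For fixed $X$ and large $n$, every integer vector with $N(v)\le X$ is orthogonal to $\alpha$, so $\lambda_2>X$. Thus $H_n\ge\lambda_2\to\infty$.
\end{proof}

In the case $1/n$, plain quantile alignment already has the optimal order by~\eqref{eq:aligned}. So \calib{} cannot be improved in order for three equally likely groups, although for two groups its batch guarantee can be improved by a factor of $\sqrt n$.

The FairScore problem of~\cite{MM} measures risk from the original score $s$, not from $s^*$. For that objective, the optimal target is a Wasserstein-1 barycenter~\cite{Jiang}. With two groups this is the distribution of the larger group, which in general differs from the barycenter with $\omega=\alpha$. The rate $n^{-3/2}$ is unaffected.

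\begin{corollary}\label{cor:fairscore}
Under Assumptions 1--2, let $k=2$ and $\alpha_1<\alpha_2$. Let $\mathrm{OPT}=\alpha_1\int_0^1|G_1-G_2|$, the least value of $\E|s'-s|$ over population DP-fair scores $s'$. Among methods with $\risk(t,s)\le\mathrm{OPT}+O_p(n^{-1/2})$, the optimal order of $\bias(t)$ is $n^{-3/2}$.
\end{corollary}

\begin{proof}
For $\omega=(0,1)$, we have $\E|s^*-s|=\alpha_1\int|Q_1-Q_2|=\mathrm{OPT}$. Hence $\risk(s^*,s)=\mathrm{OPT}+O_p(n^{-1/2})$, and Theorem~\ref{th:random}(a) gives the upper bound.

Conversely, put $W_g=\int|F_g^t-F_g^s|$. Then $\bias(s)\le W_1+W_2+\bias(t)$, so
\[
\risk(t,s)\ge\frac{n_1W_1+n_2W_2}n\ge\frac{n_1}n\big(\bias(s)-\bias(t)\big)+\frac{n_2-n_1}n\,W_2.
\]
The population version of this inequality confirms that $\mathrm{OPT}$ is the minimum. On the batch, $(n_1/n)\,\bias(s)=\mathrm{OPT}+O_p(n^{-1/2})$, so $W_2\le O_p(n^{-1/2})+O_p(1)\,\bias(t)$. It follows that
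\[
\drift_{G_2}(t)\le\bias(t)+W_2+\int_0^1|F_2^s-G_2|\le O_p(n^{-1/2})+O_p(1)\,\bias(t).
\]
Apply Lemma~\ref{lem:cert} with $G=G_2$ and $T=\eta\sqrt n$. Given $\varepsilon>0$, for small enough $\eta$ and large $n$, it gives
\[
c_{G_2}/2\le\big(L(\eta\sqrt n)+O_p(\sqrt n)\big)\,\bias(t)
\]
with probability at least $1-\varepsilon$. By Lemma~\ref{lem:L}(b), the bracket is $O_p(n^{3/2})$.
\end{proof}

\section{Limits of Conditional Score Calibration}\label{sec:cond}

Let $Y$ be the true label of a pair. On a batch, the EO bias is $\bias$ computed on the pairs with $Y=1$. The EOD bias adds the same quantity for $Y=0$. The algorithm \ccalib{} of~\cite{MM} aligns quantiles within strata of estimated labels, and \snap{} can be applied within the same strata.

\begin{corollary}\label{cor:eod}
Let $k=2$ and let the labeled pairs be i.i.d. Suppose each combination of group and label has positive probability and an absolutely continuous score distribution. Let $s^*$ be the population barycenter score formed separately for each true label.
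\begin{enumerate}
\item[(a)] Every method with $\risk(t,s^*)=O_p(n^{-1/2})$ has EO and EOD bias $\Omega_p(n^{-3/2})$ on the batch, even if it knows all the labels.
\item[(b)] Suppose the estimated labels of the batch are all correct with probability tending to one. Then tuned \snap{} within the estimated strata has risk $O_p(n^{-1/2})$ relative to $s^*$, and its EO and EOD gaps are $O_p(n^{-3/2})$ uniformly over thresholds.
\end{enumerate}
\end{corollary}

\begin{proof}
Given its size, each true stratum is an i.i.d.\ batch that satisfies Assumptions 1--2. With probability tending to one, both sizes are at least a fixed multiple of $n$. So the risk on $D$ is $O_p(n^{-1/2})$ exactly when the risk on each stratum is. The proof of Theorem~\ref{th:random}(b) places no restriction on the information used to produce $t$, and applying it to the stratum $Y=1$ gives (a). Theorem~\ref{th:random}(a), applied to both strata, gives (b). In each case the rate is that of Corollary~\ref{cor:rates}(a).
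\end{proof}

Part (b) needs exact recovery of the labels. It does not improve the label-error term in Theorem~2 of~\cite{MM}.

\section{Related Work}\label{sec:rw}

\subsection{Fairness in Record Matching}

The closest work is~\cite{MM}, together with its precursor~\cite{MMshort}. We take from it the bias and risk measures, the alignment algorithm, the stratification by estimated labels, and the protocol of calibrating the query set itself. These papers prove no lower bound on the remaining bias, and they do not analyze it on the batch.

\subsection{Fairness in Regression and Classification}

Quantile repair of a dataset goes back to Feldman et al.~\cite{Feldman}. Its connection with Wasserstein barycenters and with fairness at all thresholds is developed in~\cite{Jiang,Chzhen,KA}. Chzhen and Schreuder~\cite{CS} obtain exact demographic parity when probabilities are averaged over the calibration sample and auxiliary randomness. Xian et al.~\cite{Xian} characterize optimal randomized fair classifiers. These guarantees are consistent with our lower bounds, which concern the scores that are actually released.

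Minimax lower bounds for fair classification appear in~\cite{Zeng,Hou}, and recent work studies relaxed demographic parity in regression~\cite{Lince,Wang}. There, fairness is a property of the population. Mass can be divided freely in that setting, so the obstruction in Lemma~\ref{lem:cert} does not arise.

\subsection{Fairness on Finite Datasets}

Indivisibility is a familiar issue in fair clustering~\cite{Chier}. Bercea et al.~\cite{Bercea} note that $49$ red and $51$ blue points admit no nontrivial exactly proportional split, and they round fractional solutions with an error of at most one point per color and cluster. Chakraborty et al.~\cite{Chak} study the nearest exactly proportional clustering. These approaches correspond to the two ends of our trade-off: bias $1/n_{\min}$, and zero bias using blocks determined by the greatest common divisor. To our knowledge, the range between these ends, the rate $n^{-3/2}$, and the matching lower bounds have not been established before. The lattice tools we use~\cite{Ban,Has,Cas,Henk} are classical.

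\section{Conclusion and Future Work}\label{sec:concl}

The bias that calibration must leave on a batch is governed by near-cancellations among the group sizes. For two groups of i.i.d.\ pairs with absolutely continuous scores, a rounding step lowers the batch guarantee of \calib{} from order $1/n$ to $n^{-3/2}$ while keeping its $O_p(n^{-1/2})$ risk, and no method with that risk goes further. With more groups the possible gain is smaller, and it disappears for rational group probabilities.

Three questions remain open. Our constants depend on $k$, and we do not know the right dependence when the number of groups grows with the batch. We have a sharp constant only for two groups. Finally, for EO and EOD, it would be useful to know how the arithmetic limit interacts with a small number of label errors.

\end{document}
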